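# Deterministic Algorithms for Violator Spaces in Low Dimensions: Near-Linear, but Not Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarkson's randomized algorithm [*J. ACM*, 1995] solves any LP-type problem, and more generally any violator space, with $n$ constraints and constant combinatorial dimension $d$, using an expected $O(n)$ violation tests. Its derandomizations by Chazelle and Matoušek [*J. Algorithms*, 1996] and Chan [*ACM Trans. Algorithms*, 2018] need an additional subsystem oracle. We determine, up to polylogarithmic factors, what can be done deterministically with violation tests alone. First, every violator space of constant dimension, and hence every LP-type problem of constant dimension, can be solved in $n\log^{O(1)}n$ deterministic time, where the exponent depends on $d$. Second, linear time is impossible for violator spaces: for every constant $d\ge3$, a deterministic algorithm needs $\Omega(n(\log\log n)^{\lfloor (d-1)/2\rfloor})$ tests in the worst case. The lower bound uses spaces that may be cyclic, so it does not apply to LP-type problems.

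## 1 Introduction

Clarkson's algorithm [8] uses very little about linear programming. It works for all *LP-type problems* in the sense of Sharir and Welzl [21, 18]. Gärtner, Matoušek, Rüst, and Škovroň [10] showed that it does not even need an objective function, only the following structure.

A *violator space* is a finite set $H$ of constraints with a map $V:2^H\to2^H$ satisfying

- (*consistency*) $G\cap V(G)=\emptyset$, and
- (*locality*) if $F\subseteq G$ and $G\cap V(F)=\emptyset$, then $V(F)=V(G)$.

The elements of $V(G)$ *violate* $G$. A *basis* of $G$ is a minimal $B\subseteq G$ with $V(B)=V(G)$, and the *dimension* is the largest size of a basis. The problem is this:

> Given a violator space with $n$ constraints and dimension at most $d$, find a basis of $H$. The space is accessed through unit-cost *violation tests*, which decide whether $h\in V(G)$ for a given $h$ and a given $G$ of size at most $d$.

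An LP-type problem with objective function $w$ gives a violator space with the same bases, by setting $V(G)=\{h: w(G\cup\{h\})>w(G)\}$. The spaces that arise this way are exactly the *acyclic* ones [10]. Unique sink orientations of grids [11], which capture generalized linear complementarity problems over P-matrices, give spaces that may be cyclic. Throughout, $d$ is a constant, and hidden constants and exponents may depend on it.

With randomization, $O(n)$ expected tests suffice [10]. Chazelle and Matoušek [7] obtained a deterministic linear bound for LP-type problems, and Chan [6] simplified their method and improved its dependence on $d$. Both assume a *subsystem oracle*, which lists all traces $V(B)\cap A$ on a given set $A$ in time polynomial in $|A|$. The oracle is used to construct $\varepsilon$-nets. It can exist only if the sets $V(B)$ have bounded VC-dimension, which already fails for general convex constraints.

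Linear programming itself has recently been solved in strongly polynomial time by OpenAI (see [17]), by methods that use its algebraic structure. The abstract question remains: can Clarkson's algorithm be derandomized under its own assumptions? Without the oracle, the published deterministic bounds known to us have the form $n^{\Theta(d)}$, even for grids. Near-linear bounds were known for two-dimensional grids [22]. See Table 1.

| | applies to | | bound |
|---|---|---|---|
| incremental method | violator spaces | det. | $O(n^d)$ |
| Clarkson [8]/Sharir and Welzl [21] | LP-type | rand. | $O(n)$ |
| Gärtner et al. [10] | violator spaces | rand. | $O(n)$ |
| Chazelle and Matoušek [7]/Chan [6] | LP-type, with subsystem oracle | det. | $O(n)$ |
| Barba et al. [3] | grids, $d=2$ | det. | $O(n^{1.404})$ |
| Sun, Zhang, and Zhang [22] | grids, $d=2$ | det. | $O(n2^{2\sqrt{\log n}})$ |
| Sun, Zhang, and Zhang [22] | grids | det. | $O(n^{\lceil d/2\rceil})$ vertex queries |
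| this paper (Theorem 4.4) | violator spaces | det. | $n\log^{O(1)}n$ |
| this paper (Theorem 5.4) | violator spaces, $d\ge3$ | det. | $\Omega(n(\log\log n)^{\lfloor(d-1)/2\rfloor})$ |

Table 1: Bounds for constant $d$. A vertex query is worth up to $n$ violation tests.

We answer the question from both sides. Randomness can always be removed at a polylogarithmic cost, with no assumption on VC-dimension, degeneracy, or acyclicity. But it cannot be removed for free: already in dimension 3, every deterministic algorithm needs $\Omega(n\log\log n)$ tests. To our knowledge, this is the first separation between deterministic and randomized algorithms for violator spaces of constant dimension.

The main ideas are as follows.

1. We do not construct $\varepsilon$-nets. We record instead which sets of constraints are *dominated*, meaning that some known small set is violated by none of their elements. A dominated set behaves like a problem of dimension $d-1$ (Section 2).

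2. Dominated sets obey a colorful Helly theorem. We use it to prove a *sparse* Helly-type theorem on the hypercube: if all translates of one small pattern are dominated, then so are at least half the translates of any $d$ points (Section 3). The deduction involves only sets of polylogarithmic size, so an algorithm can carry it out.

3. We divide the constraints into groups, as in [6], and double the group size $\log n$ times. Each doubling introduces errors. A majority argument shows that deleting a few groups stops them from compounding (Section 4).

4. For the lower bound, an adversary hides the answers given so far inside a family of sets that has a simple description. A variant of the Bentley–Saxe transformation keeps this description short as queries accumulate (Section 5).

## 2 Clarkson's Algorithm in Violator Spaces

Logarithms are in base 2. By the axioms, a subset $B\subseteq G$ has $V(B)=V(G)$ if and only if $G\cap V(B)=\emptyset$. So a basis of $G$ can be found by brute force in $O((|G|+1)^{d+1})$ time. Also, a space has dimension at most $d$ if and only if every $G$ has a subset $F$ with $|F|\le d$ and $V(F)=V(G)$.

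We begin with standard facts [10]. Part (c) is the sampling lemma of Gärtner and Welzl [12].

**Fact 2.1.** *Let $(H,V)$ have dimension at most $d$.*

(a) (Sandwiching) *If $F\subseteq E\subseteq G$ and $V(F)=V(G)$, then $V(E)=V(G)$.*

(b) (Grouping) *Let $R\subseteq H$, and let $H_u\subseteq H$ for each $u$ in a finite set $U$. Write $H_G=\bigcup_{u\in G}H_u$. Then*
$$V'(G)=\{u\in U: H_u\cap V(R\cup H_G)\ne\emptyset\}$$
*defines a violator space on $U$ of dimension at most $d$.*

(c) (Sampling) *For any sequence $g_1,\dots,g_k\in H$, at most $d$ indices $i$ satisfy $g_i\in V(\{g_j:j\ne i\})$. In particular, if $g_1,\dots,g_{k+1}$ are independent and identically distributed, then $\Pr[g_{k+1}\in V(\{g_1,\dots,g_k\})]\le d/(k+1)$.*

*Proof.* For (a), $E\cap V(F)\subseteq G\cap V(G)=\emptyset$, and locality applies.

For (b), consistency is clear. If $F\subseteq G$ and $G\cap V'(F)=\emptyset$, then $R\cup H_G$ avoids $V(R\cup H_F)$. Thus $V(R\cup H_F)=V(R\cup H_G)$, which gives locality. Any basis of $R\cup H_G$ lies in $R\cup H_F$ for some $F\subseteq G$ with $|F|\le d$, and then $V'(F)=V'(G)$ by (a).

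For (c), choose at most $d$ indices that give a basis of $\{g_1,\dots,g_k\}$. By (a), dropping any other index $i$ does not change the set of violators, and this set does not contain $g_i$. The second statement follows by symmetry. ◻

Let $T_d(n)\ge1$ be a nondecreasing bound on the time to solve a space of dimension at most $d$ with $n$ constraints. Clearly $T_0(n)=O(1)$. From now on, $d\ge1$.

We say that $B$ *dominates* $Z$ if $Z\cap V(B)=\emptyset$. The set $B$ need not be contained in $Z$. The next lemma is related to the hidden dimension argument of Matoušek, Sharir, and Welzl [18], but it needs no objective function.

**Lemma 2.2.** *If some subset $B$ of $R$ dominates $Z$, then we can find a basis of $R\cup Z$ in $O((|R|+d)^{d+1}\,T_{d-1}(|Z|))$ time.*

*Proof.* By Fact 2.1(b), $V'(G)=V(R\cup G)\cap Z$ defines a violator space on $Z$. We claim that its dimension is at most $d-1$. Let $G\subseteq Z$, and let $C$ be a basis of $R\cup G$.

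If $|C\setminus R|\le d-1$, then $V'(C\setminus R)=V'(G)$ by sandwiching.

Otherwise $C\subseteq G\subseteq Z$, so $C\cap V(B)=\emptyset$. Also $B\cap V(C)=\emptyset$, because $B\subseteq R$. Locality gives
$$V(B)=V(B\cup C)=V(C)=V(R\cup G).$$
Sandwiching now gives $V(R)=V(R\cup G)$, and so $V'(\emptyset)=V'(G)$. This proves the claim.

A violation test for $V'$ is answered by finding a basis of $R\cup G$ by brute force. Solving $(Z,V')$ gives a set $F$ with $V(R\cup F)=V(R\cup Z)$, and we return a basis of $R\cup F$. ◻

Inserting the constraints one at a time and applying Lemma 2.2 gives the $O(n^d)$ bound in Table 1. To do better, we use Clarkson's iterative reweighting [8], which reduces the problem to an approximate version.

**Lemma 2.3.** *Suppose that for every space of dimension at most $d$ whose size $n$ is a power of 2, we can find a set $B$ with $|B|\le d$ and $|V(B)|\le n/(8d)$ in $n\log^{O(1)}n$ time. Then $T_d(n)=n\log^{O(1)}n$.*

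*Proof.* Start with weight $\mu(h)=1$ for every $h$. In each iteration, take $\lceil n\mu(h)/\mu(H)\rceil$ copies of each $h$, and add more copies until their number is a power of 2, at most $4n$. The copies form a violator space by Fact 2.1(b). The given algorithm returns a set $B$ violated by at most $n/(2d)$ copies, so $\mu(V(B))\le\mu(H)/(2d)$. If $V(B)=\emptyset$, return a basis of $B$. Otherwise double the weights in $V(B)$.

Fix a basis $B^*$ of $H$. If $B^*\cap V(B)=\emptyset$, then $V(B)=V(B\cup B^*)=V(B^*)=\emptyset$. So every iteration but the last doubles a weight in $B^*$. After $i$ such iterations, $2^{i/d}\le\mu(H)\le ne^{i/(2d)}$. Since $\ln2>1/2$, we get $i=O(\log n)$, and all weights stay polynomial in $n$. ◻

## 3 A Sparse Helly Theorem

A *complex* on $U$ is a nonempty family of subsets of $U$ that is closed under taking subsets. In Section 4, $U$ will index groups of constraints, and a complex will record what we know to be dominated. The algorithm will enforce the following property on small sets $W$.

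**Definition 3.1.** A complex $\mathcal K$ on $U$ is *closed on* $W\subseteq U$ if there is a violator space $(W,V_W)$ of dimension at most $d$ such that
$$G\subseteq W,\ G\in\mathcal K\quad\Longrightarrow\quad W\setminus V_W(G)\in\mathcal K.$$

**Fact 3.2.** *For a map $\psi:U\to2^U$, write $\psi(G)=\bigcup_{u\in G}\psi(u)$ and $\mathcal K^\psi=\{G:\psi(G)\in\mathcal K\}$. If $\mathcal K$ is closed on $W$ and $\psi(W')\subseteq W$, then $\mathcal K^\psi$ is closed on $W'$.*

*Proof.* Apply Fact 2.1(b) to $(W,V_W)$ with $R=\emptyset$ and the groups $\psi(u)$, $u\in W'$. The resulting space satisfies $\psi(W'\setminus V'(G))\subseteq W\setminus V_W(\psi(G))$. ◻

We identify a sequence with its set of terms when we ask whether it belongs to a complex. A *transversal* of several sequences takes one term from each. Put $D=d^2+1$. The following is an analogue of the colorful Helly theorem of Lovász (see [2]).

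**Lemma 3.3.** *Let $\mathcal K$ be closed on $W$, and let $\sigma_1,\dots,\sigma_D\in W^d$. Suppose that every set of at most $d$ points of a single transversal belongs to $\mathcal K$. Then $\sigma_i\in\mathcal K$ for some $i$.*

*Proof.* Suppose not. Choose a term $g_i$ of each $\sigma_i$ independently at random, and let $G_i=\{g_j:j\ne i\}$. A basis of $G_i$ belongs to $\mathcal K$, so $W\setminus V_W(G_i)\in\mathcal K$. Since $\sigma_i\notin\mathcal K$, some term of $\sigma_i$ lies in $V_W(G_i)$. As $g_i$ is independent of $G_i$, we have $\Pr[g_i\in V_W(G_i)]\ge1/d$. The expected number of such $i$ is at least $D/d>d$, contradicting Fact 2.1(c). ◻

For the rest of this section, $U=\mathbb F_2^m$, and $+$ denotes translation or the Minkowski sum. Norms and inner products of functions are taken with respect to the uniform probability measure. We need two explicit constructions.

**Fact 3.4.**

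(a) (Small-bias sets [19, 1]) *For $0<\lambda<1$, in $((m+2)/\lambda)^{O(1)}$ time we can construct a multiset $A$ in $U$ whose size is a perfect square, such that the operator $f\mapsto\mathbb E_{a\in A}f(\cdot+a)$ has norm at most $\lambda$ on functions of mean zero. We call $A$ $\lambda$-biased.*

(b) (Expanders [16, Section 8]) *For every constant $\lambda>0$ and every $q$, in $q^{O(1)}$ time we can construct a regular undirected multigraph of constant degree on $q^2$ vertices, whose random walk operator has norm at most $\lambda$ on functions of mean zero.*

We would like an expander of constant degree on $U$ that commutes with translations. We obtain one after adding labels, by the zig-zag product of Reingold, Vadhan, and Wigderson [20].

**Lemma 3.5.** *For every constant $\beta\in(0,1)$, in $(m+2)^{O(1)}$ time we can construct a set $\Lambda$ of labels and, for each $\ell\in\Lambda$, a set $S_\ell\subseteq U\times\Lambda$ of constant size, with the following property. Call the pairs $(v+s,\ell')$ with $(s,\ell')\in S_\ell$ the* successors *of $(v,\ell)$. If $Y\subseteq U\times\Lambda$ has density at least $\beta$, then all but a $\beta$ fraction of the pairs have a successor in $Y$.*

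*Proof.* Let $\lambda=\beta/3$. Take a $\lambda$-biased multiset $(a_\ell)_{\ell\in\Lambda}$ and an expander on $\Lambda$ from Fact 3.4. Let $S_\ell$ consist of the pairs $(a_{\ell_1},\ell_2)$ over all walks $\ell,\ell_1,\ell_2$ in the expander.

For functions on $U\times\Lambda$, let $\Gamma$ average over neighboring labels, let $\Pi$ average over all labels, and let $\Phi f(v,\ell)=f(v+a_\ell,\ell)$. Then $\Gamma\Phi\Gamma$ averages over successors. We have $\|\Gamma-\Pi\|\le\lambda$, so $\|\Gamma\Phi\Gamma-\Pi\Phi\Pi\|\le2\lambda$. On functions of mean zero, $\Pi\Phi\Pi$ has norm at most $\lambda$, and so $\Gamma\Phi\Gamma$ has norm at most $3\lambda=\beta$.

Let $Y$ have density $y\ge\beta$, and let the set $Z$ of pairs with no successor in $Y$ have density $z$. Then
$$0=\langle 1_Z,\Gamma\Phi\Gamma 1_Y\rangle\ge yz-\beta\sqrt{yz},$$
which gives $z\le\beta^2/y\le\beta$. ◻

The next theorem is in the spirit of the overlap properties of sparse hypergraphs [13, 9], which are related to fractional Helly theorems [15], and of Holmsen's derivation of fractional from colorful Helly theorems [14]. The point here is that the hypothesis and the deduction both involve only small sets.

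**Theorem 3.6.** *In $(m+2)^{O(1)}$ time we can construct a nonempty set $P_m\subseteq U$ and, for any given $\sigma\in U^d$, a set $X_\sigma\subseteq U$, with the following property. If a complex $\mathcal K$ on $U$ contains every translate of $P_m$ and is closed on every translate of $X_\sigma$, then $v+\sigma\in\mathcal K$ for at least half of all $v\in U$.*

*Proof.* Let $b=d^D$, $c=bD^d$, and $\beta=1/(2c)$.

*A tree of shapes.* For $\tau=(x_1,\dots,x_d)\in U^d$, call a coordinate *active* if the $x_i$ do not all agree on it. Let $\|\tau\|$ be the number of active coordinates. If $\|\tau\|<b$, then $\tau$ is a leaf.

Otherwise, divide the active coordinates into $b$ blocks $C_\pi$, indexed by $\pi\in\{1,\dots,d\}^D$, each of size at least $\lfloor\|\tau\|/b\rfloor\ge\|\tau\|/(2b)$. For $i=1,\dots,D$, define $t_i\in U$ to agree with $x_{\pi_i}$ on $C_\pi$ for every $\pi$, and to be zero on the inactive coordinates. Let $W_\tau=\bigcup_i(t_i+\tau)$.

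The transversals of $t_1+\tau,\dots,t_D+\tau$ are
$$(t_1+x_{\pi_1},\ \dots,\ t_D+x_{\pi_D}),\qquad \pi\in\{1,\dots,d\}^D.$$
All points of the transversal with index $\pi$ vanish on $C_\pi$, and they agree on the inactive coordinates. The *children* of $\tau$ are the $d$-term sequences drawn, with repetition allowed, from a single transversal. There are at most $c$ children, and each child $\tau'$ has $\|\tau'\|\le(1-\frac1{2b})\|\tau\|$. Thus the tree with root $\sigma$ has depth at most $J=\lceil2b\ln(m+1)\rceil$, and it has $(m+2)^{O(1)}$ nodes.

*The sets.* Apply Lemma 3.5, and define
$$\Delta_{0,\ell}=\{0\},\qquad \Delta_{j+1,\ell}=\bigcup_{(s,\ell')\in S_\ell}(s+\Delta_{j,\ell'}),\qquad \Delta=\bigcup_{j\le J,\ \ell\in\Lambda}\Delta_{j,\ell}.$$
Each $S_\ell$ has constant size and $J=O(\log(m+2))$, so $|\Delta|=(m+2)^{O(1)}$. Set
$$P_m=\{y\in U: y\text{ has fewer than }b\text{ ones}\}+\Delta,\qquad X_\sigma=\bigcup_\tau\,(W_\tau+\Delta),$$
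where $\tau$ ranges over the internal nodes of the tree.

*Induction.* Let $Y_j(\tau)=\{(v,\ell): v+\tau+\Delta_{j,\ell}\in\mathcal K\}$. We claim that $Y_j(\tau)$ has density at least $1-\beta$ for every node $\tau$ at depth $j$. At the root, this proves the theorem.

If $\tau$ is a leaf, then $v+\tau+\Delta_{j,\ell}\subseteq v+x_1+P_m$, and the density is 1.

Let $\tau$ be an internal node. By induction, at least a $1-c\beta=1/2$ fraction of the pairs $(v,\ell)$ lie in $Y_{j+1}(\tau')$ for every child $\tau'$. Fix such a pair, and let $\psi(x)=x+\Delta_{j+1,\ell}$. By Fact 3.2, $\mathcal K^\psi$ is closed on $v+W_\tau$. Lemma 3.3, applied to $\mathcal K^\psi$ and the sequences $v+t_i+\tau$, shows that $(v+t_i,\ell)\in Y_{j+1}(\tau)$ for some $i$.

So $D$ translates of $Y_{j+1}(\tau)$ cover half of all pairs, and $Y_{j+1}(\tau)$ has density at least $1/(2D)\ge\beta$. By the definition of $\Delta_{j+1,\ell}$, every successor of a pair in $Y_{j+1}(\tau)$ lies in $Y_j(\tau)$. We need this in the reverse direction as well: the pairs that are successors of a pair in $Y_{j+1}(\tau)$ should have density at least $1-\beta$. The successor relation built in Lemma 3.5 is symmetric, since the walk $\ell,\ell_1,\ell_2$ can be reversed and $2a_{\ell_1}=0$. Hence every pair with a successor in $Y_{j+1}(\tau)$ is itself a successor of a pair in $Y_{j+1}(\tau)$, and so lies in $Y_j(\tau)$. Lemma 3.5 now gives the claim. ◻

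## 4 New Deterministic Algorithm

Assume inductively that $T_{d-1}(n)=n\log^{O(1)}n$. We solve the approximate problem of Lemma 2.3. Let $n\ge2$ be a power of 2, and set
$$p^*=\max_{0\le m\le\log n}|P_m|,\qquad \gamma=\frac1{64d^2p^*\log n},\qquad k=\left\lceil\frac{4d}\gamma\right\rceil,\qquad \eta=\frac{\gamma}{4k^d}.$$
Let $A_m$ be an $(\eta/2)$-biased multiset in $\mathbb F_2^m$. All of $p^*$, $1/\gamma$, $k$, $1/\eta$, and $|A_m|$ are $\log^{O(1)}n$.

The algorithm has phases $m=\log n,\dots,1$. In phase $m$, it holds disjoint groups $H_u\subseteq H$, indexed by $u\in U=\mathbb F_2^m$, each of size at most $n/2^m$. Constraints outside all groups have been deleted. We say that $u$ *violates* $B$ if $H_u\cap V(B)\ne\emptyset$. The algorithm also holds a set $B_v\subseteq H$ of size at most $d$ for each $v\in U$. At the start of the phase,
$$\Pr_{v\in U,\ p\in P_m,\ a\in A_m}\big[\,v+p+a\text{ violates }B_v\,\big]\le\gamma.\tag{1}$$

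We use the following terms.

- A pair $(u,a)\in U\times A_m$ is *spoiled* if $u$ violates $B_{u+a+p}$ for some $p\in P_m$. The group $u$ is *heavy* if $(u,a)$ is spoiled for more than a $1/(8d)$ fraction of $a\in A_m$.

- A *tuple* is a subset $\tau\subseteq U$ of size at most $d$. We *mark* a tuple when we find a set of size at most $d$ that dominates $H_\tau$. The first such set is stored as its *witness*.

- Let $M_m$ be the multiset in $U$ of all points $(p+a,z)$ with $p\in P_{m-1}$, $a\in A_{m-1}$, and $z\in\mathbb F_2$. The *windows* are the translates of
$$X_m=M_m\cup\bigcup_{\sigma\in M_m^d}(X_\sigma+A_m).$$
Note that $|X_m|=\log^{O(1)}n$.

- Every window is *pending* at the start of a phase. It stops being pending when it is picked in line 4 below. It becomes pending again whenever a tuple inside it is newly marked.

```
Approx(H):
 0. index H by F_2^(log n), with one constraint per group;
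    for each v, B_v = a basis of the constraints indexed by
    v + P_(log n) + A_(log n), found by brute force
 1. for m = log n, ..., 1 {
 2.     erase all marks, and set H_u = ∅ for every heavy u
 3.     for each v, mark all tuples in
            {u ∈ v + P_m + A_m : u does not violate B_v}
 4.     while there is a pending window, pick one, W, and do {
 5.         𝒯 = the marked tuples in W;  R = the union of their witnesses
 6.         for each τ ∈ 𝒯 {
 7.             C(W,τ) = a basis of R ∪ H_τ, found by Lemma 2.2
 8.             mark all tuples in {u ∈ W : u does not violate C(W,τ)}
            }
        }
 9.     for each v' ∈ F_2^(m-1), let W = (v',0) + X_m, and let B_(v') be
        the set C(W,τ) from the last processing of W that has the
        fewest violators in the multiset (v',0) + M_m
10.     for each u' ∈ F_2^(m-1), set H_(u') = H_(u',0) ∪ H_(u',1)
    }
11. return B_v for the single v ∈ F_2^0
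```

Lemma 2.2 applies in line 7, because $R$ contains the witness of $\tau$. The empty tuple is marked in line 3, so line 9 always has a candidate.

Fix a phase. When the loop in line 4 ends, let $\mathcal K$ be the complex of all subsets of $U$ whose tuples are all marked.

**Lemma 4.1.** *The complex $\mathcal K$ is closed on every window $W$. The space $V_W$ can be chosen so that, for each $G\in\mathcal K$ with $G\subseteq W$, the set $V_W(G)$ consists of the violators in $W$ of some set $C(W,\tau)$ from the last processing of $W$.*

*Proof.* Take $R$ from the last processing of $W$, and define $V_W$ by Fact 2.1(b). No tuple in $W$ was newly marked after that processing began. So $\mathcal T$ consisted of all tuples in $W$ that are marked at the end.

Let $G\in\mathcal K$ with $G\subseteq W$, and let $\tau$ be a basis of $G$ in $(W,V_W)$. Then $\tau\in\mathcal T$, and $V_W(G)=V_W(\tau)$ is the set of violators of $C(W,\tau)$ in $W$. Line 8 marked every tuple in $W\setminus V_W(G)$. ◻

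Theorem 3.6 needs all translates of $P_m$ to lie in the complex, whereas (1) allows errors. The next lemma repairs them. Its error bound $\eta$ is much smaller than the incoming error $\gamma$, and this is why errors do not compound from phase to phase.

**Lemma 4.2.** *For every $\sigma\in M_m^d$, we have $\Pr_{v\in U}[v+\sigma\notin\mathcal K]\le\eta$.*

*Proof.* Consider the groups after line 2. An empty group violates nothing, so no group is now heavy. Define
$$\psi(x)=\{x+a:\ a\in A_m\text{ and }(x+a,a)\text{ is not spoiled}\}.$$
If $x=v+p$ with $p\in P_m$, and $(x+a,a)$ is not spoiled, then $x+a$ does not violate $B_{x+p}=B_v$. Hence line 3 marks all tuples in $\psi(v+P_m)$. In other words, $\mathcal K^\psi$ contains every translate of $P_m$. Moreover, $\psi(v+X_\sigma)\subseteq v+X_m$. So $\mathcal K^\psi$ is closed on every translate of $X_\sigma$, by Lemma 4.1 and Fact 3.2. By Theorem 3.6, the set
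$$Y=\{y\in U:\psi(y+\sigma)\in\mathcal K\}$$
has density at least $1/2$.

The function $g(v)=\Pr_{a\in A_m}[v+a\in Y]$ has mean at least $1/2$ and variance at most $(\eta/2)^2/4$. By Chebyshev's inequality, $g(v)\ge1/4$ for all but an $\eta$ fraction of $v$.

Fix such a $v$, and write $\sigma=(x_1,\dots,x_d)$. Since no group is heavy, at most a $1/8$ fraction of the $a\in A_m$ spoil one of the pairs $(v+x_j,a)$. So some $a$ has $v+a\in Y$ and spoils none of them. For this $a$, we have $v+x_j\in\psi(v+a+x_j)$ for every $j$. Therefore $v+\sigma\subseteq\psi(v+a+\sigma)\in\mathcal K$. ◻

**Lemma 4.3.** *If (1) holds at the start of phase $m$, then the phase deletes at most $n/(8d\log n)$ constraints, and (1) holds for $m-1$ afterwards.*

*Proof.* By (1) and a union bound over $p\in P_m$, at most a $|P_m|\gamma$ fraction of the pairs $(u,a)$ are spoiled. By Markov's inequality, at most an $8dp^*\gamma=1/(8d\log n)$ fraction of the groups are heavy. This proves the first statement.

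Choose $v\in U$ and $q_1,\dots,q_k\in M_m$ uniformly and independently, and let $G=\{v+q_1,\dots,v+q_k\}$. Lemma 4.2 and a union bound over the $k^d$ sequences of indices give $\Pr[G\notin\mathcal K]\le k^d\eta$.

Let $v'$ be $v$ without its last coordinate, and let $W=(v',0)+X_m$. The multiset $M_m$ is invariant under flipping the last coordinate. So, given $v'$, the points of $G$ are independent and uniform in the multiset $(v',0)+M_m\subseteq W$. By Fact 2.1(c), the expected fraction of this multiset lying in $V_W(G)$ is at most $d/(k+1)$.

Let $f(v')$ be the fraction of the same multiset that violates the set $B_{v'}$ chosen in line 9. Whenever $G\in\mathcal K$, Lemma 4.1 shows that $f(v')$ is at most the fraction lying in $V_W(G)$. Hence
$$\mathbb E f(v')\le\frac d{k+1}+k^d\eta\le\frac\gamma2.$$
A merged group violates $B_{v'}$ only if one of its two halves does. So the probability in (1) for $m-1$ is at most $2\,\mathbb Ef(v')\le\gamma$. ◻

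**Theorem 4.4.** *For every constant $d$, a basis of a violator space with $n$ constraints and dimension at most $d$ can be found deterministically in $n\log^{O(1)}n$ time, using only violation tests. The exponent depends on $d$.*

*Proof.* After line 0, the probability in (1) is zero. By Lemma 4.3, (1) still holds for $m=0$. There is then a single group and a single set $B_v$, so the probability is 0 or 1. As $\gamma<1$, it is 0. Thus only deleted constraints violate the output, and there are at most $n/(8d)$ of them.

Line 0 takes $n\log^{O(1)}n$ time. Phase $m$ has $2^m$ windows. A window contains at most $(|X_m|+1)^d=\log^{O(1)}n$ tuples, so it is processed $\log^{O(1)}n$ times. For the same reason $|R|=\log^{O(1)}n$. Since $|H_\tau|\le dn/2^m$, Lemma 2.2 and the induction hypothesis show that one processing takes $(n/2^m)\log^{O(1)}n$ time.

The marks are kept in a balanced search tree. A newly marked tuple lies in at most $|X_m|$ windows, which are easy to list. Lines 2, 3, 9, and 10 examine each group $\log^{O(1)}n$ times. So a phase takes $n\log^{O(1)}n$ time, and Lemma 2.3 completes the induction on $d$. ◻

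**Corollary 4.5.** *Let $d$ be a constant. The following can be done deterministically in $n\log^{O(1)}n$ time.*

(a) *Solve an LP-type problem with $n$ constraints and combinatorial dimension $d$, given unit-cost violation tests and basis computations.*

(b) *Find the sink of a unique sink orientation of a product of $d$ complete graphs with $n$ vertices in total, given unit-cost queries for the orientation of an edge.*

*Proof.* Both problems are violator spaces of dimension at most $d$ [10, Proposition 13 and Section 5]. In (a), the primitives may accept only bases. We then find a basis of a set $G$ with $|G|\le d$ by starting from the empty basis and repeatedly adding a violator from $G$. The value increases each time, so this takes at most $2^d$ steps. In (b), a violation test needs at most one edge query. ◻

## 5 Lower Bound

Fix constants $r\ge1$ and $k\ge1$. We construct spaces of dimension at most $2r+1$, and we grant the algorithm a stronger primitive than the violation test. A *query* is a set $Q$ of size at most $k$. The answer consists of a basis of $Q$ and the entire set $V(Q)$.

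An *interval* is a family $[B,S]=\{G:B\subseteq G\subseteq S\}$ with $B\subseteq S$. We call $B$ its *bottom*. We use the correspondence between partitions into intervals and nondegenerate violator spaces, due to Brise and Gärtner [5].

**Fact 5.1.** *Given a partition of $2^H$ into intervals, set $V(G)=H\setminus S$ for $G\in[B,S]$. Then $(H,V)$ is a violator space, and $B$ is the unique basis of $G$.*

*Proof.* Consistency is clear. If $F\in[B,S]$ and $F\subseteq G\subseteq S$, then $G\in[B,S]$, which gives locality. Two intervals of the partition with the same $S$ both contain $S$, so they coincide. Hence a subset $F\subseteq G$ has $V(F)=V(G)$ exactly when $F\supseteq B$. ◻

A *layer* consists of a linear order $\prec$ on $H$ and, for each $h$, a set $N(h)$ with $h\in N(h)\subseteq\{g:g\preceq h\}$. A layer partitions the nonempty subsets of $H$ into intervals of two kinds:

- the *inner* intervals $[\{h\},\,N(h)]$;
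- the *outer* intervals $[\{g,h\},\ N(h)\cup\{x:g\preceq x\preceq h\}]$, for $g\prec h$ with $g\notin N(h)$.

Indeed, to locate $G$, take its last element $h$, and then the first element $g$ of $G\setminus N(h)$ if there is one. The interval containing $G$ depends only on $N(h)$ and on the order up to $h$.

We will use many layers, but each interval of the final partition may involve only a few of them. We arrange this with the binomial transformation of Bentley and Saxe [4].

A *schedule* of length $L$ operates on an initially empty stack. Step $t$ pops zero or more entries, called the *children* of $t$, and then pushes $t$. The *height* of $t$ is one more than the largest height of a child, or 1 if there is no child. Let $\mathcal S_t$ be the stack after step $t$, with $\mathcal S_0=\emptyset$.

**Fact 5.2.** *There is a schedule of length $\binom{E+r}r-1$ in which the stack never has more than $r$ entries and all heights are at most $E$.*

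*Proof.* For $r=0$ or $E=0$, use the empty schedule. Otherwise, run the schedule for $(r,E-1)$, then one step that pops everything, and then the schedule for $(r-1,E)$ on top of the remaining entry. The length follows from Pascal's identity. ◻

Fix such a schedule with $E=\lfloor\frac12\log\log n\rfloor$, so that $L=\Theta((\log\log n)^r)$. Suppose that we have layers $(\prec_t,N_t)$ for $t=1,\dots,L$. Let $\mathcal Z_t$ be the union of the inner intervals of layer $t$, and suppose that
$$\mathcal Z_{t'}\subseteq\mathcal Z_t\quad\text{whenever }t'\text{ is a child of }t.\tag{2}$$
Then $\bigcup_{t'<t}\mathcal Z_{t'}=\bigcup_{t'\in\mathcal S_{t-1}}\mathcal Z_{t'}$ for every $t\le L+1$. We partition $2^H$ as follows.

- The empty set forms its own interval.
- For each $t\le L$, the family $\mathcal Z_t\setminus\bigcup_{t'<t}\mathcal Z_{t'}$ is divided into the nonempty intersections of an inner interval of layer $t$ with one outer interval of each layer in $\mathcal S_{t-1}$.
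- The remaining sets are divided into the nonempty intersections of one outer interval of each layer in $\mathcal S_L$.

A nonempty intersection of intervals is an interval whose bottom is the union of their bottoms. So Fact 5.1 gives a violator space of dimension at most $2r+1$.

The adversary builds the layers while it answers queries. Each constraint $h$ has a *level* $\ell(h)$, initially 0, which means that $h$ has been placed in layers $1,\dots,\ell(h)$. Let
$$\kappa=k+4rL,\qquad s_t=\kappa^{2^e-1},\quad\text{where }e\text{ is the height of }t.$$
Since $2^E\le\sqrt{\log n}$, we have $s_t<n$ for large $n$.

```
Raise(h, Q):
 1. t = ℓ(h) + 1;  ℓ(h) = t;  append h to the order of layer t
 2. N_t(h) = the elements of level ≥ t in the union of {h}, Q, and all sets
             N_t'(g) defined so far that contain h, for t' a child of t
 3. for each g ∈ N_t(h) that lies in at least 4·L·s_t sets of layer t
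 4.     while ℓ(g) < L − 1 do Raise(g, ∅)

Answer(Q):                                   (for Q ≠ ∅)
 5. t = 1 + min{ℓ(h) : h ∈ Q}
 6. if t ≤ L then for each h ∈ Q with ℓ(h) = t − 1 do Raise(h, Q)
 7. report the interval containing Q
```

A call that places an element in layer $t$ only triggers calls for later layers, since all elements of $N_t(h)$ have level at least $t$. When the algorithm stops, the adversary completes the layers by further calls to $\mathrm{Raise}(h,\emptyset)$, in an order that we choose later.

**Lemma 5.3.** *However the layers are completed:*

(a) *condition (2) holds;*

(b) *every reported interval is already determined when it is reported;*

(c) *$|N_t(h)|\le s_t$ for all $h$ and all $t\le L-1$;*

(d) *at most $n/4$ constraints are ever raised in line 4.*

*Proof.* For (a), let $G\in[\{g\},N_{t'}(g)]$, where $t'$ is a child of $t$. Let $h$ be the last element of $G$ in $\prec_t$. When $N_t(h)$ was defined, all of $G$ had level at least $t$. In particular, $g$ had level greater than $t'$, so $N_{t'}(g)$ was already defined, and it contains $h$. Thus $G\subseteq N_t(h)$, and $G\in\mathcal Z_t$.

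For (b), suppose first that $t\le L$ in line 5. Line 4 does not touch elements of level $t-1$ during this query. So the last element $h$ raised in line 6 is the last element of $Q$ in $\prec_t$, and $Q\subseteq N_t(h)$. Hence $Q\in\mathcal Z_t$, and the interval containing $Q$ is determined by its intervals in layers $1,\dots,t$. These are fixed, because all of $Q$ has been placed in those layers. If $t=L+1$, then $Q$ has been placed in every layer, and the same reasoning applies.

For (c), note that when a set of layer $t'$ is created, all earlier calls for layer $t'$ have finished. Those calls have raised every element lying in $4Ls_{t'}$ sets of that layer to level at least $L-1$. Therefore an element of level at most $L-2$ never lies in more than $4Ls_{t'}$ sets of layer $t'$.

Now let $h$ be raised to a level $t\le L-1$ of height $e$. We have $|\{h\}\cup Q|\le k$, and $t$ has at most $r$ children, each of height at most $e-1$. By induction on $t$,
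$$|N_t(h)|\le k+\sum_{t'\text{ child of }t}4Ls_{t'}^2\le k+4rL\kappa^{2^e-2}\le s_t.$$

For (d), line 4 does nothing in a call for layer $L$. For each $t\le L-1$, the sets of layer $t$ have total size at most $ns_t$ by (c). So at most $n/(4L)$ elements ever lie in $4Ls_t$ of them. Summing over $t$ gives the bound. ◻

**Theorem 5.4.** *For every constant $d\ge3$, any deterministic algorithm that finds a basis in every violator space with $n$ constraints and dimension at most $d$ makes*
$$\Omega\big(n(\log\log n)^{\lfloor(d-1)/2\rfloor}\big)$$
*violation tests in the worst case. The same bound holds for queries that return $V(Q)$ and a basis of $Q$, for sets $Q$ of any constant size.*

*Proof.* Let $r=\lfloor(d-1)/2\rfloor$ and $k\ge d$, and let $n$ be large. Suppose that the algorithm stops after fewer than $nL/(4k)$ queries and outputs a set $B$. We may assume $|B|\le d$.

A query raises each of its elements at most once in line 6. So a constraint that has reached level $L$ without being raised in line 4 has appeared in at least $L$ queries. There are fewer than $n/4$ such constraints. By Lemma 5.3(d), more than $n/2$ constraints have level below $L$. Choose one of them, $h^*$, outside $B$.

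Complete the layers by raising every other constraint to level $L$, and then $h^*$. Line 4 never raises an element to level $L$, so $h^*$ is last in $\prec_L$. By Lemma 5.3(a, b), we obtain a violator space of dimension at most $d$ that agrees with all the answers.

By Lemma 5.3(c), $H\notin\mathcal Z_t$ for every $t\le L-1$. Since $L\in\mathcal S_L$, the interval containing $H$ is therefore an intersection that involves an interval of layer $L$. Whether that interval is inner or outer, its bottom contains $h^*$. So the unique basis of $H$ contains $h^*$, and the output $B$ is wrong. ◻

## 6 Remarks

We have not tried to make the exponent of the logarithm in Theorem 4.4 small. Our proof gives $d^{O(d^2)}$, mainly because of the number $b$ of blocks in Theorem 3.6. Theorem 5.4 shows that the overhead must grow with $d$, but only in the exponent of $\log\log n$. The repeated squaring of the sizes $s_t$, which limits that bound, resembles Valiant's lower bound for finding the maximum in parallel [23]. We do not know whether the true overhead is a power of $\log\log n$ or of $\log n$.

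Our adversary orders its layers independently of one another, and nothing forces the resulting space to be acyclic. Thus it remains open whether every LP-type problem of constant dimension has a deterministic $O(n)$-time algorithm. Theorem 5.4 shows that such an algorithm would have to exploit acyclicity, which Clarkson's algorithm never uses. Our lower bound also leaves open the case of violator spaces of dimension 2.

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–304, 1992.

[2] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.

[3] L. Barba, M. Milatz, J. Nummenpalo, and A. Thomas. Deterministic algorithms for unique sink orientations of grids. In *Computing and Combinatorics (COCOON)*, LNCS 9797, pages 357–369, 2016.

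[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[5] Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 44(2):70–81, 2011.

[6] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Transactions on Algorithms*, 14(3), 2018.

[7] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21(3):579–597, 1996.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[9] J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach. Overlap properties of geometric expanders. *Journal für die reine und angewandte Mathematik*, 671:49–83, 2012.

[10] B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: Structure and algorithms. *Discrete Applied Mathematics*, 156(11):2124–2141, 2008. arXiv:cs/0606087.

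[11] B. Gärtner, W. D. Morris, and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2):200–235, 2008.

[12] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25(4):569–590, 2001.

[13] M. Gromov. Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry. *Geometric and Functional Analysis*, 20(2):416–526, 2010.

[14] A. F. Holmsen. Large cliques in hypergraphs with forbidden substructures. *Combinatorica*, 40:527–537, 2020.

[15] A. F. Holmsen and A. Hubard. Overlap-Helly theorems. arXiv:2609.10023, 2026.

[16] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[17] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

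[18] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16(4/5):498–516, 1996.

[19] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4):838–856, 1993.

[20] O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics*, 155(1):157–187, 2002.

[21] M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. In *Proceedings of the 9th Symposium on Theoretical Aspects of Computer Science*, pages 569–579, 1992.

[22] X. Sun, J. Zhang, and Z. Zhang. A linear algorithm for finding the sink of unique sink orientations on grids. arXiv:1709.08436, 2017.

[23] L. G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3):348–355, 1975.
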